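\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{conjecture}{Conjecture}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}
\title{Fluctuations of arbitrary statistics in high-dimensional\\ random geometric graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much an arbitrary statistic of the spherical random geometric graph $G(n,p,d)$ can fluctuate. For $d\gtrsim\log(1/p)$ we show that the edges, although dependent, satisfy an Efron--Stein inequality with constant $O(1+np\log(1/p)/d)$. This constant is optimal as soon as the average degree is polylogarithmic. In the dense regime we also determine, up to constant factors and in every dimension, the largest possible $q$-th moment of a Lipschitz statistic. It follows that the variance bound for independent edges holds from $d\asymp n$ on, and McDiarmid's inequality from $d\asymp n^2$ on, whereas the geometry remains detectable up to $d\asymp n^3$. The variance bound rests on a trace inequality for spherical caps, and the tail bound on a bounded differences inequality for thresholded Gaussian vectors with singular covariance.
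\end{abstract}

\section{Introduction}
To use a statistic of a network, one has to know how much it fluctuates. For the Erd\H{o}s--R\'enyi graph $G(n,p)$ there is a general answer: the inequalities of Efron--Stein and McDiarmid bound the fluctuations of any statistic by its sensitivity to single edges. In models with latent geometry the edges are dependent, and sharp variance bounds are usually computed one statistic at a time.

\medskip

The basic such model is $G(n,p,d)$. Take independent uniform points $X_1,\dots,X_n$ on the unit sphere $\Sph$, and join $i$ and $j$ when $\ip{X_i}{X_j}\ge t$, where $t=t_{p,d}$ is chosen so that this has probability $p$. Let $A$ be the adjacency matrix. For fixed $p$, Bubeck, Ding, Eldan and R\'acz \cite{BDER} proved that $G(n,p,d)$ can be told apart from $G(n,p)$ when $d\ll n^3$, and not when $d\gg n^3$. Their test is the signed triangle count
\[
\tau=\sum_{i<j<k}(A_{ij}-p)(A_{ik}-p)(A_{jk}-p).
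\]
Its variance in $G(n,p)$ is of order $n^3$. By studying intersections of spherical caps, they show that in $G(n,p,d)$
\begin{equation}\label{eq:bder}
\Var(\tau)\le n^3\Bigl(1+\frac{3n}{d}\Bigr).
\end{equation}
So geometry visibly moves the mean of $\tau$ up to $d\asymp n^3$, but it stops affecting the order of the variance at $d\asymp n$.

\medskip

We ask whether the factor $1+n/d$ in \eqref{eq:bder} belongs to signed triangles or to the graph. \emph{By how much can geometry inflate the fluctuations of an arbitrary statistic, and from which dimension on do the edges fluctuate as if they were independent?} We show that the factor is universal and optimal, we find its sparse counterpart, and in the dense regime we answer the same question for every moment.

\subsection{Related work}
Most work on $G(n,p,d)$ in high dimension concerns its total variation distance to $G(n,p)$. After \cite{BDER,LMSY,Du1,HMS}, the threshold $d\asymp(np\log(1/p))^3$ was established for all polynomially growing average degrees in \cite{Du2}. The much smaller dimension $np\log(1/p)$, which appears below, is known to govern recovery of the latent points \cite{MZ,FZ} and robust testing \cite{BB}, up to logarithmic factors.

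\medskip

Call a statistic \emph{Lipschitz} if adding an edge changes it by at most $1$. In $G(n,p)$ its variance is at most $n^2p$. We know of two general tools for $G(n,p,d)$. The first is the Efron--Stein inequality for the latent points, which gives $O(n^2p(1+np))$ and does not improve with $d$. The second is coupling with $G(n,p)$ \cite{LMSY,BB}. The coupling of Bangachev and Bresler \cite{BB} changes $\widetilde O(n^2p\sqrt{np/d})$ edges, and this bound reaches the scale $n\sqrt p$ only when $d$ exceeds $n^3p^2$. We obtain variance $O(n^2p)$ as soon as $d\ge np\log(1/p)$, for every $np\ge1$.

\medskip

Given the other points, the neighborhood of one vertex is close to a thresholded Gaussian vector. Barber and Kolar \cite{BK}, Zou and Vershynin \cite{ZV}, and Roth \cite{Roth} prove subgaussian bounds for such vectors in terms of the condition number of the covariance. These can be applied to typical configurations of points when $d\ge(1+\varepsilon)n$, but for $d<n-1$ the covariance is singular. Our Lemma~\ref{lem:gauss} needs only its largest eigenvalue. For linear functions that lemma follows from the H\"older inequality of Chen, Dafnis and Paouris \cite{CDP}.

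\subsection{Contributions and content of the paper}
Throughout, $n\ge2$, $d\ge3$, $0<p\le1/2$ and $G\sim G(n,p,d)$. For a real function $f$ on graphs with vertex set $[n]$ and a pair $e=ij$, let $D_ef(G)=f(G+e)-f(G-e)$. Let $\P_e$ be the law of the points conditioned on $\ip{X_i}{X_j}=t$, and put
\[
\cE(f):=p(1-p)\sum_e\E_e\bigl[(D_ef)^2\bigr].
\]
Conditioning at the threshold gives the natural notion of influence in this model, since Russo's formula reads $\frac{d}{dp}\E f=\sum_e\E_eD_ef$. Similar measures are used for Gaussian fields in \cite{BMR}. For independent edges the conditioning has no effect, and the Efron--Stein inequality says that $\Var(f)\le\cE(f)$. We study the two quantities
\[
\kappa:=\inf\{\kappa'\ge 0:\ \Var f(G)\le\kappa'\cE(f)\text{ for all }f\},
\qquad
\Psi_q:=\sup_{f\text{ Lipschitz}}\|f(G)-\E f(G)\|_q .
\]

\begin{theorem}\label{th:main}
There are universal constants $c,C>0$ such that the following hold.
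\begin{enumerate}[(a)]
\item If $d\ge\log(1/p)$, then
\[
\kappa\le C\Bigl(1+\frac{np\log(1/p)}{d}\Bigr).
\]
\item If $d\ge C\log(1/p)$ and $np\ge\log^8(1/p)$, then
\[
\kappa\ge c\Bigl(1+\frac{np\log(1/p)}{d}\Bigr).
\]
\item For all $n$, $d$ and $q\ge2$, with implied constants depending only on $p$,
\[
\Psi_q\asymp\min\Bigl\{n^2,\ n\sqrt q\,\sqrt{1+\frac{n+q}{d}}\Bigr\}.
\]
\end{enumerate}
\end{theorem}

As an example, take $p=1/2$. Under $\P_e$ the variable $D_e\tau$ is a sum of $n-2$ independent symmetric terms $\pm1/4$. Hence $\cE(\tau)=\frac3{64}\binom n3$, and part (a) returns \eqref{eq:bder} up to a constant. For every Lipschitz $f$ and $d\ge\log(1/p)$, part (a) gives
\begin{equation}\label{eq:lip}
\Var f(G)\le Cn^2p\Bigl(1+\frac{np\log(1/p)}{d}\Bigr).
\end{equation}
This covers the maximum cut, the minimum bisection, and the edit distance to any graph property.

\medskip

For independent edges, McDiarmid's inequality amounts to the bound $O(n\sqrt q)$ on the $q$-th norm for all $q$. So for fixed $p$, part (c) shows that the edges come to look independent in three stages:
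\begin{itemize}
\item all Lipschitz statistics have variance $O(n^2)$ if and only if $d=\Omega(n)$;
\item they all satisfy McDiarmid's inequality, with a uniform constant, if and only if $d=\Omega(n^2)$ (for necessity take $q=n\sqrt d$);
\item the total variation distance to $G(n,p)$ vanishes once $d\gg n^3$, by \cite{BDER}.
\end{itemize}

The statistic that proves part (b) is not Lipschitz. We therefore prove that \eqref{eq:lip} is sharp only for fixed $p$, and leave the sparse case open.

\begin{conjecture}
If $np\ge1$ and $d\ge\log(1/p)$, then some Lipschitz statistic attains \eqref{eq:lip} up to a universal constant.
\end{conjecture}

The heuristic reason is that moving all points by $(nd)^{-1/2}$ in a common direction costs bounded relative entropy, and changes about $n^{3/2}p\sqrt{\log(1/p)/d}$ edges.

\medskip

We now describe the proofs. As a function of the points, $f(G)$ is piecewise constant, so the Poincar\'e inequality of the sphere does not apply to it. For part (a) we test $f(G)$ against $\Delta u$ for smooth $u$, and must then control $\nabla u$ on the hypersurfaces $\ip{X_i}{X_j}=t$. The key point is that the hypersurface of the pair $ij$ can be charged to the mixed derivative $\nabla_j\nabla_iu$, so that different pairs use different parts of the Hessian. The duality is H\"ormander's $L^2$ method, and our use of the Hessian is in the spirit of the $H^{-1}$ inequality of Barthe and Klartag \cite{BaK}. Section~\ref{sec:cap} contains the estimates for one cap, and Section~\ref{sec:upper} proves part (a).

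\medskip

Part (b) is proved in Section~\ref{sec:lower}. The extremal statistic is a signed count of self-avoiding paths of length about $\log(1/p)$, of the kind used for community detection in \cite{HS}. The new difficulty is that with a hard threshold two crossing paths are strongly correlated.

\medskip

The upper bound in part (c) follows from a Bernstein inequality, proved in Section~\ref{sec:tail}.

\begin{theorem}\label{th:tail}
Suppose that $|D_ef|\le b_e$ for all $e$, and let $|b|^2=\sum_eb_e^2$. There is $c_p>0$, depending only on $p$, such that for all $r>0$,
\[
\P\bigl(|f(G)-\E f(G)|\ge r\bigr)\le2\exp\Bigl(-c_p\min\Bigl\{\frac{r^2}{|b|^2(1+n/d)},\ \frac{r\sqrt d}{|b|}\Bigr\}\Bigr).
\]
\end{theorem}

Finally, Section~\ref{sec:extremal} gives three statistics that together prove the lower bound in part (c).

\section{Estimates for a spherical cap}\label{sec:cap}

Write $L=\log(1/p)\ge\log2$. In Sections~\ref{sec:cap}--\ref{sec:lower} all constants are universal. Let $Z$ be a coordinate of a uniform point of $\Sph$. Its density is $\rho_d(z)=c_d(1-z^2)^{(d-3)/2}$, where $c_d\asymp\sqrt d$. The even moments of $Z$ are at most those of $N(0,1/d)$, so for $s\in\R$ and $a\ge0$,
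\begin{equation}\label{eq:subg}
\E e^{sZ}\le e^{s^2/(2d)},\qquad \P(Z\ge a)\le e^{-da^2/2},\qquad \E e^{dZ^2/4}\le\sqrt2 .
\end{equation}
Note that $t\ge0$. Set $\lambda=\E[Z\mid Z\ge t]$.

\begin{lemma}\label{lem:cap}
We have $t\le\lambda\le\sqrt{2L/d}$, $\ \lambda\ge\E|Z|\ge(3d)^{-1/2}$, and $\E[Z^2\mid Z\ge t]\le6L/d$. If $d\ge L$, then
\[
\lambda\ge c\sqrt{L/d},\qquad 1-t^2\ge c,\qquad\rho_d(t)\le Cp\sqrt{dL}.
\]
If $d\ge L$ and $p\le1/4$, then $t\ge c\sqrt{L/d}$.
\end{lemma}
\begin{proof}
Jensen's inequality and \eqref{eq:subg} give $e^{s\lambda}\le e^{s^2/(2d)}/p$ and $\exp(\frac d4\E[Z^2\mid Z\ge t])\le\sqrt2/p$. These yield the two upper bounds in the first sentence. Also $\lambda\ge\E[Z\mid Z\ge0]=\E|Z|\ge(\E Z^2)^{3/2}(\E Z^4)^{-1/2}\ge(3d)^{-1/2}$.

Let $d\ge L$. By \cite[Lemma 2]{BDER}, $t\ge\min\{c(\frac12-p)\sqrt{L/d},\frac12\}$. This gives the lower bounds on $t$ and $\lambda$ for $p\le1/4$. For $p>1/4$ use $\lambda\ge(3d)^{-1/2}$. Substituting $z^2=t^2+(1-t^2)y^2$ in $p=\int_t^1\rho_d(z)\,dz$ shows that $p\le(1-t^2)^{(d-1)/2}$, so $1-t^2\ge e^{-3}$. Finally, direct integration gives $\rho_d(t)(1-t^2)=(d-1)p\lambda$.
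\end{proof}

For $W\ge0$ let $\Ent(W)=\E[W\log W]-\E W\log\E W$. We use the variational inequality
\begin{equation}\label{eq:var}
\E[\psi W]\le\Ent(W)+\E W\,\log\E e^{\psi}.
\end{equation}
The next lemma is the trace inequality behind Theorem~\ref{th:main}(a).

\begin{lemma}\label{lem:trace}
Let $d\ge L$, let $v\in\Sph$, and let $X$ be uniform on $\Sph$. Every smooth $w:\Sph\to\R$ of mean zero satisfies
\[
\rho_d(t)\,\E\bigl[w(X)^2\bigm|\ip Xv=t\bigr]\le\frac{C}{\sqrt{dL}}\,\E|\nabla w(X)|^2 .
\]
\end{lemma}
\begin{proof}
Put $h(x)=\ip xv$ and $J=\E|\nabla w|^2$. The Poincar\'e and logarithmic Sobolev inequalities on the sphere \cite{BGL} state that $\E w^2\le J/(d-1)$ and $\Ent(w^2)\le2J/(d-1)$. By \eqref{eq:var}, $\E[\psi w^2]\le3J/(d-1)$ whenever $\E e^\psi\le2$. Taking $\psi=L\one_{h\ge t}$ and $\psi=dh^2/4$ gives
\[
\E[\one_{h\ge t}w^2]\le\frac{CJ}{dL},\qquad\E[h^2w^2]\le\frac{CJ}{d^2}.
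\]
We have $\Delta h=-(d-1)h$ and $|\nabla h|^2=1-h^2$. The divergence theorem for $w^2\nabla h$ on the cap $\{h\ge t\}$ therefore gives
\[
(1-t^2)\rho_d(t)\,\E[w^2\mid h=t]=\E\Bigl[\one_{h\ge t}\bigl((d-1)hw^2-2w\ip{\nabla w}{\nabla h}\bigr)\Bigr].
\]
By Cauchy--Schwarz the right side is at most
\[
\E[\one_{h\ge t}w^2]^{1/2}\bigl(d\,\E[h^2w^2]^{1/2}+2J^{1/2}\bigr)\le CJ/\sqrt{dL}.
\]
Since $1-t^2\ge c$, the lemma follows.
\end{proof}

For the lower bounds we need the operator $T$ on $L^2(\Sph)$, with the uniform probability measure, whose kernel is
\[
\xi(x,y)=\frac{\one\{\ip xy\ge t\}-p}{\sqrt{p(1-p)}}.
\]
We identify operators with their kernels. Let $\Pi(x,y)=d\ip xy$ be the projection onto linear functions, and let $\theta=\lambda\sqrt{p/(1-p)}$.

\begin{lemma}\label{lem:op}
We have $T1=0$, $\|T\|_{\rm HS}=1$ and $\theta\le\|T\|_{\rm op}\le d^{-1/2}$. Moreover $T=\theta\Pi+R$, where $\Pi R=R\Pi=0$ and $\|R\|_{\rm HS}\le1$. If $d\ge L$, then $\theta^2\asymp pL/d$ and $\|R\|_{\rm op}\le\eta\theta$, where $\eta:=C\sqrt{L/d}$.
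\end{lemma}
\begin{proof}
The first two claims say that $\xi(x,\cdot)$ has mean $0$ and variance $1$. By the Funk--Hecke formula \cite{Mu}, $T$ acts on harmonics of degree $k\ge1$ as the scalar $\sqrt{p/(1-p)}\,\E[P_k(Z)\mid Z\ge t]$. Here $P_k$ is the Gegenbauer polynomial with $P_k(1)=1$. For $k=1$ the scalar is $\theta$. Each of these spaces has dimension at least $d$, so $\|T\|_{\rm op}\le d^{-1/2}$.

Laplace's formula \cite{Mu} states that $P_k(z)=\E(z+\mathrm{i}\sqrt{1-z^2}Z')^k$, where $Z'$ has density $\rho_{d-1}$. Hence $|P_k(z)|\le z^2+1/(d-1)$ for $k\ge2$. Now apply Lemma~\ref{lem:cap}.
\end{proof}

\section{Proof of Theorem \ref{th:main}(a)}\label{sec:upper}

Let $u$ be a smooth function on $(\Sph)^n$. Write $\nabla_i$ and $\Delta_i$ for the spherical gradient and Laplacian in $X_i$, and let $\Delta=\sum_i\Delta_i$. We regard $V_i=\nabla_iu$ as a vector in $\R^d$ orthogonal to $X_i$. Sums over $i\ne j$ run over ordered pairs.

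\subsection{Integration by parts}
We first show that
\begin{equation}\label{eq:ibp}
-\E[f(G)\Delta u]=\rho_d(t)\sum_{i\ne j}\E_{ij}\bigl[D_{ij}f(G)\,\ip{V_i}{X_j}\bigr].
\end{equation}
Extend $f$ multilinearly to $[0,1]^{\binom n2}$, so that $D_e$ is a partial derivative. Let $\chi_\varepsilon$ be smooth and nondecreasing, equal to $0$ below $t-\varepsilon$ and to $1$ above $t+\varepsilon$. Put $A^\varepsilon_{ij}=\chi_\varepsilon(\ip{X_i}{X_j})$. Green's formula and the chain rule give
\[
-\E[f(A^\varepsilon)\Delta u]=\sum_{i\ne j}\E\bigl[\chi_\varepsilon'(\ip{X_i}{X_j})\,D_{ij}f(A^\varepsilon)\,\ip{V_i}{X_j}\bigr].
\]
As $\varepsilon\to0$, the measure $\chi'_\varepsilon(\ip{X_i}{X_j})\,d\P$ converges weakly to $\rho_d(t)\P_{ij}$. Given $\ip{X_i}{X_j}$, every other inner product still has density $\rho_d$. So replacing $D_{ij}f(A^\varepsilon)$ by $D_{ij}f(G)$ costs $o(1)$, and the latter function is continuous $\P_{ij}$-almost everywhere. This proves \eqref{eq:ibp}.

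\subsection{The contribution of one pair}
Fix $i\ne j$. Let $\bar V$ be the average of $V_i$ over a uniform $X_j$, with the other points held fixed. Then $\bar V$ is orthogonal to $X_i$ and does not depend on $X_j$.

Under $\P_{ij}$ the points other than $X_j$ are independent and uniform. Given them, $X_j=tX_i+\sqrt{1-t^2}\,Y$ with $Y$ uniform on the unit sphere of $X_i^\perp$. Therefore
\[
\E_{ij}\ip{\bar V}{X_j}^2\le\frac{\E|\bar V|^2}{d-1}\le\frac{\E|V_i|^2}{d-1}.
\]
Each of the $d$ coordinates of $V_i-\bar V$ has mean zero as a function of $X_j$. Applying Lemma~\ref{lem:trace} to each, with $v=X_i$, we get
\[
\rho_d(t)\,\E_{ij}|V_i-\bar V|^2\le\frac{C}{\sqrt{dL}}\,\E|\nabla_jV_i|^2,
\]
where $|\nabla_jV_i|^2$ is summed over the coordinates of $V_i$. Since $\rho_d(t)\le Cp\sqrt{dL}$, the two bounds combine to
\begin{equation}\label{eq:pair}
\rho_d(t)^2\,\E_{ij}\ip{V_i}{X_j}^2\le Cp^2L\,\E|V_i|^2+Cp\,\E|\nabla_jV_i|^2 .
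\end{equation}

\subsection{Concluding the proof}
The spectral gap of the sphere gives $\E(\Delta_iu)^2\ge(d-1)\E|V_i|^2$. For $i\ne j$, integrating by parts in both variables gives $\E[\Delta_iu\,\Delta_ju]=\E|\nabla_jV_i|^2$. Hence
\[
\E(\Delta u)^2\ge(d-1)\sum_i\E|V_i|^2+\sum_{i\ne j}\E|\nabla_jV_i|^2 .
\]
So the sum of \eqref{eq:pair} over $i\ne j$ is at most $Cp(1+npL/d)\,\E(\Delta u)^2$. Cauchy--Schwarz in \eqref{eq:ibp} now yields
\[
\bigl(\E[f(G)\Delta u]\bigr)^2\le C\Bigl(1+\frac{npL}{d}\Bigr)\cE(f)\,\E(\Delta u)^2 .
\]
The functions $\Delta u$ are dense among the mean zero functions in $L^2((\Sph)^n)$. Taking the supremum over $u$ with $\E(\Delta u)^2=1$ turns the left side into $\Var f(G)$. \qed

\section{Proof of the lower bound on $\kappa$}\label{sec:lower}

We prove Theorem~\ref{th:main}(b). Take the constant in its hypothesis large enough that $d\ge L$, $t\le1/2$ and $\eta\le1/2$. Put
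\[
K=n\theta^2\asymp npL/d.
\]
The statistic $A_{12}$ shows that $\kappa\ge1$. It thus suffices to prove $\kappa\ge cK$ when $K\ge K_0$, for a large universal constant $K_0$. No other constant in this section depends on $K_0$.

\subsection{Signed paths}
Set $\ell=\lceil\log_2(1/p)\rceil+2$ and $\omega=\max\{\theta\sqrt d,\sqrt p\}$. By Lemma~\ref{lem:op},
\begin{equation}\label{eq:omega}
\ell\asymp L,\qquad 2^{2-\ell}\le p\le\omega^2\le1,\qquad\omega^2\asymp d\theta^2\asymp pL.
\end{equation}
Since $n=K/\theta^2\ge K_0d\ge K_0L$, we may assume that $\ell\le n/2$.

Write $\xi_{ij}=\xi(X_i,X_j)$, which is a function of $A_{ij}$, and define
\[
f=\sum_\gamma\prod_{e\in\gamma}\xi_e .
\]
The sum is over the $N=(n-2)(n-3)\cdots(n-\ell)$ self-avoiding paths of length $\ell$ from $1$ to $2$ in the complete graph. We have $\E[f\mid X_1,X_2]=N\,T^\ell(X_1,X_2)$, which has mean zero. Therefore
\begin{equation}\label{eq:varlow}
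\Var(f)\ge N^2\|T^\ell\|_{\rm HS}^2\ge N^2d\theta^{2\ell}\ge cN^2\theta^{2\ell-2}\omega^2 .
\end{equation}

\subsection{Expanding $\cE(f)$}
Since $D_e\xi_e=(p(1-p))^{-1/2}$,
\[
\cE(f)=\sum_{\gamma,\gamma'}\ \sum_{e\in\gamma\cap\gamma'}\E_e\Bigl[\prod_{e_1\in\gamma-e}\xi_{e_1}\prod_{e_2\in\gamma'-e}\xi_{e_2}\Bigr].
\]
Suppose that $\gamma$ and $\gamma'$ have $k+1$ common vertices, including $1$ and $2$, and $a\ge1$ common edges. The common vertices cut each path into $k$ segments. Of these, $a$ are the common edges. We call the other $b=k-a$ segments \emph{free}.

Integrate out the vertices that are not common. A free segment of length $m$ becomes the kernel $T^m$ between its endpoints. We split $T^m/\theta^{m-1}$ into two pieces, and measure pieces in the Hilbert--Schmidt norm.
\begin{itemize}
\item For $m\ge2$, the \emph{light} piece $\theta\Pi$ has norm at most $\omega$, and the \emph{long} piece $R^m/\theta^{m-1}$ has norm at most $\eta^{m-1}$.
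\item For $m=1$, the \emph{light} piece $\xi\one\{\ip xy<t\}$ has norm $\sqrt p\le\omega$, and the \emph{short} piece $\xi\one\{\ip xy\ge t\}$ has norm at most $1$.
\end{itemize}
The factors $\theta^{m-1}$ multiply to $\theta^{\ell-k}$ on each path.

A \emph{pattern} consists of a pair $(\gamma,\gamma')$, a common edge $e$, and a piece for each free segment, all up to permutations of $\{3,\dots,n\}$. Given a pattern, let $U$ be the product of the chosen pieces on $\gamma$ and of $\xi$ over the common edges other than $e$. Define $U'$ in the same way from $\gamma'$. Let $M_{a,b}$ be the sum of $|\E_e[UU']|$ over all patterns with parameters $a$ and $b$.

The path $\gamma'$ has $\ell-k$ vertices outside $\gamma$, and each of the $\ell-1$ factors of $N$ is at least $n/2$. So a pattern has at most $N^2(n/2)^{-(k-1)}$ labelings, and
\[
\cE(f)\le N^2\theta^{2\ell-2}\sum_{a\ge1,\,b\ge0}(2/K)^{a+b-1}M_{a,b}.
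\]
In view of \eqref{eq:varlow}, it remains to prove that
\begin{equation}\label{eq:goal}
\sum_{a\ge1,\,b\ge0}(2/K)^{a+b-1}M_{a,b}\le C\omega^2/K .
\end{equation}

Under $\P_e$, the inner products of consecutive common vertices along $\gamma$ are independent. Apart from that of $e$, they have the law of $Z$. Every piece is a function of the inner product of its arguments. Hence the norm $\|U\|$ in $L^2(\P_e)$ is the product of the norms of the pieces on $\gamma$, and likewise for $U'$.

If $b=0$, then $\gamma=\gamma'$, $a=\ell$ and $M_{\ell,0}=\ell\le3^{\ell-2}$. For $K\ge12$ this term of \eqref{eq:goal} is at most $2\omega^2/K$, by \eqref{eq:omega}. From now on $b\ge1$.

Let $g_\gamma$ be the number of long pieces on $\gamma$ plus the number of light pieces on $\gamma$ beyond the first. Put $g=g_\gamma+g_{\gamma'}\le2b$ and $\delta=\max\{\omega,2\eta\}\le1$. If $\gamma$ has a light piece, then $\|U\|\le\omega\delta^{g_\gamma}$. If it has none, then $g_\gamma\le\ell-k$ and $\|U\|\le\eta^{\ell-k}\le2^{k-\ell}\delta^{g_\gamma}\le2^k\omega\delta^{g_\gamma}$. In all cases,
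\begin{equation}\label{eq:CS}
\|U\|\,\|U'\|\le4^k\omega^2\delta^{g}.
\end{equation}

Next we count patterns. The intersection of $\gamma$ and $\gamma'$ consists of $b+1$ disjoint subpaths, possibly single vertices. A pattern is determined by the following data:
\begin{itemize}
\item the lengths of these subpaths in their order along $\gamma$, and the edge $e$ (at most $4^k$ choices);
\item the order and directions in which $\gamma'$ traverses the $b-1$ inner subpaths (at most $2^k\ell^{(b-2)_+}$);
\item the kinds of the $2b$ pieces (at most $9^k$);
\item the lengths of the free segments.
\end{itemize}
Short segments have length $1$ and the total length is fixed, so there are at most $\ell^{\min\{g_\gamma,b-1\}}$ choices of lengths on $\gamma$, and similarly on $\gamma'$. The number of patterns with given $a,b,g$ is thus at most
\begin{equation}\label{eq:count}
72^k\,\ell^{(b-2)_++\min\{g,\,2b-2\}} .
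\end{equation}

By \eqref{eq:CS} and \eqref{eq:count}, $M_{a,b}\le C_1^{a+b}\ell^{3(b-1)}\omega^2$ for a universal $C_1$. If $K\ge4C_1\ell^3$, summing two geometric series gives \eqref{eq:goal}.

\subsection{Concluding the proof}
It remains to treat $K_0\le K<4C_1\ell^3$, where we must gain a factor each time the paths cross. In this range $L$ is as large as we wish, by the choice of $K_0$. Also $d\ge c\,npL/K\ge cL^6$, by the assumption $np\ge L^8$. In particular $\delta\le\ell^{-2}$ and $t\ge c\sqrt{L/d}$. We claim that every pattern with $b\ge1$ satisfies
\begin{equation}\label{eq:gain}
|\E_e[UU']|\le2\cdot4^k\omega^2\,\ell^{-g-(b-2)_+}.
\end{equation}
With \eqref{eq:count} this gives $M_{a,b}\le C^{a+b}\omega^2$, and \eqref{eq:goal} follows for $K_0$ large.

Call a short segment of $\gamma'$ a \emph{chord} if its endpoints are not consecutive among the common vertices along $\gamma$. The path $\gamma'$ has at least $b-g_{\gamma'}-1$ short segments. One that is not a chord has the same endpoints as a segment of $\gamma$ of length at least $2$, and $\gamma$ has at most $g_\gamma+1$ such segments. So there are at least $r:=(b-2-g)_+$ chords.

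Let $B$ be the event that all chords are edges of $G$; then $U'=0$ outside $B$. Let $H$ be the event that $|\ip{X_x}{X_y}|\le\sqrt{t/2}$ for all distinct common vertices $x,y$. We may assume that $\|U\|>0$. Let $\nu$ have density $U^2/\|U\|^2$ with respect to $\P_e$. By Cauchy--Schwarz,
\[
|\E_e[UU'\one_H]|\le\|U\|\,\|U'\|\,\nu(B\cap H)^{1/2}.
\]

Reveal the common vertices in their order along $\gamma$. If $y$ follows $x$, write $X_y=sX_x+\sqrt{1-s^2}\,Y$. The density of $\nu$ depends only on the successive values of $s$. So under $\nu$, given the past, $Y$ is uniform on the unit sphere of $X_x^\perp$.

Suppose that a chord joins $y$ to an earlier vertex $z$; necessarily $z\ne x$. On $B\cap H$ we have $\ip{X_y}{X_z}\ge t$ and $|s\ip{X_x}{X_z}|\le t/2$, and therefore $\ip Y{X_z}\ge t/2$. By \eqref{eq:subg}, this last event has conditional probability at most $e^{-(d-1)t^2/8}\le p^c$. Each vertex lies on at most two chords, so at least $r/2$ vertices $y$ are constrained in this way. Thus $\nu(B\cap H)^{1/2}\le p^{cr/4}\le\ell^{-r}$, and \eqref{eq:CS} gives
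\[
|\E_e[UU'\one_H]|\le4^k\omega^2\ell^{-2g-r}\le4^k\omega^2\ell^{-g-(b-2)_+}.
\]

Outside $H$ a crude bound is enough. Every row of $R$ has $L^2$ norm $\|R\|_{\rm HS}\le1$, so $|R^m(x,y)|\le\theta^{m-2}$ for $m\ge2$. It follows that $\xi$ and all pieces are bounded by $C\sqrt{d/p}$, and $|UU'|\le(Cd/p)^\ell$. The pair $e$ satisfies the condition in $H$ because $t\le1/2$. So \eqref{eq:subg} gives $\P_e(H^c)\le(\ell+1)^2e^{-dt/4}$. Since $d\ge cL^6$ and $L$ is large,
\[
|\E_e[UU'\one_{H^c}]|\le\exp\bigl(CL(L+\log d)-c\sqrt{dL}\bigr)\le p\,\ell^{-3\ell}\le\omega^2\ell^{-g-(b-2)_+}.
\]
This proves \eqref{eq:gain}, and with it Theorem~\ref{th:main}(b). \qed

\section{Proof of Theorem \ref{th:tail}}\label{sec:tail}

From here on constants may depend on $p$. We first control the effect of one point and then tensorize.

\subsection{One point}
The proof of the next lemma is pathwise, in the spirit of Eldan and Gross \cite{EG}.

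\begin{lemma}\label{lem:gauss}
Let $v_1,\dots,v_m\in\R^d$ be pairwise nonparallel unit vectors, and let $\Lambda=\|\sum_jv_jv_j^\top\|_{\rm op}$. Let $a_1,\dots,a_m\in\R$, and let $f:\{0,1\}^m\to\R$ satisfy $|D_jf|\le b_j$. For a standard Gaussian vector $\Gamma$ in $\R^d$, put $F=f\bigl((\one\{\ip\Gamma{v_j}\ge a_j\})_j\bigr)$. Then for all $s\in\R$,
\[
\E e^{s(F-\E F)}\le\exp\bigl(8s^2\Lambda|b|^2\bigr).
\]
\end{lemma}
\begin{proof}
By symmetry take $s>0$. Assume first that $4s\Lambda b_j\le1$ for all $j$.

Realize $\Gamma=B_1$ for a Brownian motion $B$, and let $M^j_r=\P(\ip{B_1}{v_j}\ge a_j\mid B_r)$. Then $dM^j=k_j\ip{v_j}{dB}$, where $k_j$ is the conditional density of $\ip{B_1}{v_j}$ at $a_j$. Smoothing the indicators as in the proof of \eqref{eq:ibp} shows that the gradient of $\E[F\mid B_r]$ in $B_r$ is $\sum_j\alpha_jk_jv_j$. Here $\alpha_j$ is the mean of $D_jf$ given $B_r$ and $\ip{B_1}{v_j}=a_j$. Thus
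\[
F-\E F=\sum_j\int_0^1\alpha_j\,dM^j,\qquad|\alpha_j|\le b_j .
\]
Set $\mu=2s^2\Lambda$ and $\beta_j=s\alpha_j-2\mu b_j^2M^j$, so that $|\beta_j|\le2sb_j$. Let $Y=\sum_j\int\beta_j\,dM^j$ and $Q=\sum_jb_j^2[M^j]_1$, where brackets denote quadratic variation. Then
\[
\frac12[Y]_1=\frac12\int_0^1\Bigl|\sum_j\beta_jk_jv_j\Bigr|^2dr\le\frac\Lambda2\sum_j\int_0^1\beta_j^2k_j^2\,dr\le\mu Q .
\]
By It\^o's formula, $2\int_0^1M^j\,dM^j\le1-[M^j]_1$. Hence $Y_1\ge s(F-\E F)-\mu|b|^2+\mu Q$, and
\[
\E e^{s(F-\E F)-\mu|b|^2}\le\E e^{Y_1-[Y]_1/2}\le1 .
\]

In general, let $S=\{j:4s\Lambda b_j>1\}$ and freeze the coordinates in $S$ at $0$. This changes $s(F-\E F)$ by at most $2s\sum_{j\in S}b_j\le8s^2\Lambda\sum_{j\in S}b_j^2$. Apply the first case to the remaining coordinates.
\end{proof}

\begin{lemma}\label{lem:sphere}
With $v_j,\Lambda,f,b$ as above and $X$ uniform on $\Sph$, put $F=f\bigl((\one\{\ip X{v_j}\ge t\})_j\bigr)$. Then for all $s\in\R$,
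\[
\Ent(e^{sF})\le Cs^2\Lambda|b|^2\,\E e^{sF}.
\]
\end{lemma}
\begin{proof}
Let $\sigma^2=\Lambda|b|^2$ and $X=\Gamma/|\Gamma|$. Let $F_0$ be the variable of Lemma~\ref{lem:gauss} with all $a_j=t\sqrt d$. For $y>0$ put
\[
S_\pm=\sum_jb_j\one\{\ip\Gamma{v_j}\ge t(\sqrt d\pm y)\}.
\]
With probability at least $1-2e^{-cy^2}$ we have $\bigl||\Gamma|-\sqrt d\bigr|\le y$, and then $|F-F_0|\le S_--S_+$. Taking traces shows that $\Lambda\ge m/d$. Since $t\le\sqrt{2L/d}$,
\[
\E(S_--S_+)\le ty\sum_jb_j\le ty\sqrt m\,|b|\le Cy\sigma .
\]
By Lemma~\ref{lem:gauss}, each of $F_0,S_-,S_+$ is within $y\sigma$ of its mean with probability at least $1-2e^{-y^2/32}$. So $\P(|F-\E F_0|>Cy\sigma)\le8e^{-cy^2}$ for all $y>0$. By the usual equivalence of subgaussian conditions, $\E e^{s(F-\E F)}\le e^{Cs^2\sigma^2}$ for all $s$.

Finally, we may assume that $\E F=0$, so that $\E e^{sF}\ge1$. Jensen's inequality under the tilted measure gives
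\[
\frac{\Ent(e^{sF})}{\E e^{sF}}\le\log\frac{\E e^{2sF}}{(\E e^{sF})^2}\le Cs^2\sigma^2 .\qedhere
\]
\end{proof}

\subsection{Concluding the proof}
We use the entropy method; see \cite{BLM}, and \cite{MP} for a version with subgaussian increments. Let $F=f(G)$, and now let $\Lambda=\|\sum_{j=1}^nX_jX_j^\top\|_{\rm op}$. Removing a point does not increase $\Lambda$. Subadditivity of entropy, and Lemma~\ref{lem:sphere} applied to each $X_i$, give
\begin{equation}\label{eq:tensor}
\Ent(e^{sF})\le Cs^2|b|^2\,\E[\Lambda e^{sF}].
\end{equation}
Let $\mathcal N$ be a $\frac14$-net of $\Sph$ of size at most $9^d$. Then $\Lambda\le2\max_{y\in\mathcal N}\sum_j\ip{X_j}y^2$, so $\E e^{d\Lambda/8}\le9^d2^{n/2}$ by \eqref{eq:subg}. Now \eqref{eq:var} yields
\[
\E[\Lambda e^{sF}]\le\frac8d\Ent(e^{sF})+C\Bigl(1+\frac nd\Bigr)\E e^{sF}.
\]
For $|s|\le c\sqrt d/|b|$ the entropy term can be absorbed into the left side of \eqref{eq:tensor}. This leaves $\Ent(e^{sF})\le Cs^2|b|^2(1+n/d)\,\E e^{sF}$. Herbst's argument then gives
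\[
\log\E e^{s(F-\E F)}\le Cs^2|b|^2(1+n/d)\qquad\text{for }|s|\le c\sqrt d/|b|,
\]
and Theorem~\ref{th:tail} follows from Markov's inequality. \qed

\medskip

Integrating the tail gives $\|F-\E F\|_q\le C|b|\bigl(\sqrt{q(1+n/d)}+q/\sqrt d\bigr)$. A Lipschitz statistic has $|b|\le n$ and $|F-\E F|\le n^2$. This proves the upper bound in Theorem~\ref{th:main}(c).

\section{Extremal Lipschitz statistics}\label{sec:extremal}

According to which of $d$, $n$ and $q$ is largest, the lower bound in Theorem~\ref{th:main}(c) follows from one of
\begin{align}
\Psi_q&\ge c\min\{n^2,\ n\sqrt q\},\label{eq:l1}\\
\Psi_q&\ge c\,n\sqrt{qn/d}&&\text{if }d\le n\text{ and }q\le n,\label{eq:l2}\\
\Psi_q&\ge c\min\{n^2,\ nq/\sqrt d\}&&\text{if }q\ge n.\label{eq:l3}
\end{align}
For bounded $n$ the first of these is enough, so in proving the other two we take $n$ large in terms of $p$. Fix disjoint sets $I,J\subset[n]$ of size $m=\lfloor n/2\rfloor$.

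\begin{proof}[Proof of \eqref{eq:l1}]
Let $f=\sum_e\varepsilon_e(A_e-p)$ with independent uniform signs $\varepsilon_e$. For every graph, $|A_e-p|\ge p$. By the contraction principle, the $L^q$ norm of $f$ over the signs is at least $p\|\sum_e\varepsilon_e\|_q\ge c\min\{n^2,n\sqrt q\}$. By Fubini's theorem some fixed choice of signs does as well, and that $f$ is centered and Lipschitz.
\end{proof}

\begin{proof}[Proof of \eqref{eq:l2}]
We use the irregularity of the degrees,
\[
f=\sum_{j\in J}\Bigl|\sum_{i\in I}A_{ij}-k\Bigr|,\qquad k=\lfloor mp\rfloor .
\]
Define $\beta\in(0,1]$ by $\beta^2=\max\{q,\sqrt{qd}\}/n$. Define a law $\mathbb Q$ as follows. Pick a uniform $v\in\Sph$, draw the points of $I$ independently with density $1+\beta\sign\ip xv$, and leave the other points uniform. The likelihood ratio $W=d\mathbb Q/d\P$ of the points satisfies
\[
\E W^2=\E\bigl(1+\tfrac2\pi\beta^2\arcsin Z\bigr)^m\le\E\cosh(n\beta^2Z)\le\exp\bigl(\min\{n\beta^2,\ n^2\beta^4/d\}\bigr)\le e^q .
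\]
Interpolating between $L^1$ and $L^2$ gives $\|W\|_{q/(q-1)}\le\|W\|_2^{2/q}\le e$. By H\"older's inequality, $\E_{\mathbb Q}f-\E f\le e\,\Psi_q$.

Under $\mathbb Q$, given $v$ and $X_j$, the sum $\sum_{i\in I}A_{ij}$ has law $\Bin(m,p+\zeta)$, where
\[
\zeta=\beta\sqrt{p(1-p)}\,\bigl(T\sign\ip\cdot v\bigr)(X_j).
\]
The variable $\zeta$ is symmetric, and $|\zeta|\le p$. Lemmas~\ref{lem:cap} and \ref{lem:op} give
\[
\|\zeta\|_2\le\frac{\beta}{\sqrt d},\qquad\E\bigl[\zeta\sqrt d\,\ip{X_j}v\bigr]=\beta p\lambda\sqrt d\,\E|Z|\ge\frac{p\beta}{3\sqrt d}.
\]
The event $\{|\zeta|<p\beta/(6\sqrt d)\}$ contributes at most half of this lower bound. Since $\|\sqrt dZ\|_4\le2$, H\"older's inequality shows that its complement has probability at least $c$.

Let $\varphi(y)=\E|\Bin(m,p+y)-k|$. Then
\[
\varphi''(y)=2m(m-1)\,\P\bigl(\Bin(m-2,p+y)=k-1\bigr).
\]
This is nonnegative, and by the local limit theorem it is at least $cm^{3/2}$ for $|y|\le m^{-1/2}$. So $\varphi(y)+\varphi(-y)-2\varphi(0)\ge c\min\{m^{3/2}y^2,m|y|\}$ for $|y|\le p$. Therefore
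\[
\E_{\mathbb Q}f-\E f=m\,\E[\varphi(\zeta)-\varphi(0)]\ge cn\min\Bigl\{\frac{n^{3/2}\beta^2}d,\ \frac{n\beta}{\sqrt d}\Bigr\}\ge cn\sqrt{\frac{qn}d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{eq:l3}]
Since $\Psi_q$ increases with $q$, we may assume that $n\le q\le n\sqrt d$. If $d$ is bounded in terms of $p$, then \eqref{eq:l2} already gives $\Psi_q\ge\Psi_n\ge cn^2$. So let $d$ be large.

Let $f$ count the edges between $I$ and $J$, and put $a=\frac14\sqrt{q/(nd)}$. Let $H_\pm$ be the event that the first coordinate of $X_i$ lies in $[a,2a]$ for all $i\in I$, and that of $\pm X_j$ lies in $[a,2a]$ for all $j\in J$. For $|z|\le1/2$ we have $\rho_d(z)\ge c\sqrt d\,e^{-dz^2}$. Hence $\P(a\le Z\le2a)\ge e^{-Cq/n}$ and $\P(H_\pm)\ge e^{-Cq}$. By H\"older's inequality,
\[
\bigl|\E[f\mid H_\pm]-\E f\bigr|\le\P(H_\pm)^{-1/q}\,\Psi_q\le C\Psi_q .
\]

Two points with first coordinates $x$ and $\pm y$, where $x,y\in[a,2a]$, are adjacent with probability
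\[
\P\Bigl(Z'\ge\frac{t\mp xy}{\sqrt{(1-x^2)(1-y^2)}}\Bigr),
\]
where $Z'$ has density $\rho_{d-1}$. The two thresholds differ by at least $2a^2$. Both are $O(d^{-1/2})$, because $t\le\sqrt{2L/d}$ and $a^2\le d^{-1/2}/16$. So the density of $Z'$ between them is at least $c\sqrt d$, and
\[
\E[f\mid H_+]-\E[f\mid H_-]\ge cm^2a^2\sqrt d\ge c\,nq/\sqrt d .\qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{th:main}.

\begin{thebibliography}{99}
\small
\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{BB} K.~Bangachev and G.~Bresler. Sandwiching random geometric graphs and Erd\H{o}s--R\'enyi with applications: sharp thresholds, robust testing, and enumeration. arXiv:2408.00995.
\bibitem{BK} R.~F.~Barber and M.~Kolar. ROCKET: robust confidence intervals via Kendall's tau for transelliptical graphical models. \emph{Ann. Statist.} 46, 2018.
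\bibitem{BaK} F.~Barthe and B.~Klartag. Spectral gaps, symmetries and log-concave perturbations. \emph{Bull. Hellenic Math. Soc.} 64, 2020.
\bibitem{BMR} D.~Beliaev, S.~Muirhead and A.~Rivera. A covariance formula for topological events of smooth Gaussian fields. \emph{Ann. Probab.} 48, 2020.
\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{BDER} S.~Bubeck, J.~Ding, R.~Eldan and M.~Z.~R\'acz. Testing for high-dimensional geometry in random graphs. \emph{Random Structures Algorithms} 49, 2016. arXiv:1411.5713.
\bibitem{CDP} W.-K.~Chen, N.~Dafnis and G.~Paouris. Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv. Math.} 280, 2015.
\bibitem{Du1} H.~Du, C.~Mao, N.~Sun, Y.~Wu and J.~Xu. Resolution of the detection threshold conjecture for random geometric graphs in the $d>n$ regime. arXiv:2607.02013.
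\bibitem{Du2} H.~Du, C.~Mao, N.~Sun, Y.~Wu and J.~Xu. Sharp detection thresholds for random geometric graphs with polynomial average degrees. arXiv:2610.08517.
\bibitem{EG} R.~Eldan and R.~Gross. Concentration on the Boolean hypercube via pathwise stochastic analysis. \emph{Invent. Math.} 230, 2022.
\bibitem{FZ} M.~Fernandez~V and Y.~Zhu. Spectral concentration and recovery in sparse high-dimensional random geometric graphs. arXiv:2607.14304.
\bibitem{HS} S.~B.~Hopkins and D.~Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. \emph{FOCS}, 2017.
\bibitem{HMS} Z.~Hunter, A.~Milojevi\'c and B.~Sudakov. Distinguishability threshold for random geometric graphs. arXiv:2607.22480.
\bibitem{LMSY} S.~Liu, S.~Mohanty, T.~Schramm and E.~Yang. Testing thresholds for high-dimensional sparse random geometric graphs. \emph{STOC}, 2022. arXiv:2111.11316.
\bibitem{MZ} C.~Mao and S.~Zhang. Impossibility of latent inner product recovery via rate distortion. \emph{Allerton Conference}, 2024.
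\bibitem{MP} A.~Maurer and M.~Pontil. Concentration inequalities under sub-Gaussian and sub-exponential conditions. \emph{NeurIPS}, 2021.
\bibitem{Mu} C.~M\"uller. \emph{Spherical Harmonics}. Lecture Notes in Mathematics 17, Springer, 1966.
\bibitem{Roth} V.~Roth. On McDiarmid's inequality under dependence via approximate tensorization of entropy. arXiv:2606.12720.
\bibitem{ZV} G.~Zou and R.~Vershynin. On the subgaussianity of quantized linear maps: an AI-assisted note. arXiv:2605.27563.
\end{thebibliography}

\end{document}
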